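# Learning Causal Models from Relational Data Without a Hop Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The relational causal discovery (RCD) algorithm and its successors must be given a hop threshold, a bound on the length of every dependency. We ask whether independence tests can supply this bound. We prove that they can: for every schema, finitely many tests determine the exact length of the longest dependency. If tests reflect only acyclic skeletons, we characterize the schemas for which this remains possible. We then present a learning algorithm that takes neither a hop threshold nor a depth. With tests of the second kind, it is sound, complete, and polynomial in the size of the true model on every fixed schema without functional cycles. With tests that reflect all skeletons, time exponential in the hop length can be unavoidable.

## 1 INTRODUCTION

A Bayesian network on given variables has finitely many possible edges. A relational model has infinitely many possible dependencies, because a cause may be linked to its effect by an arbitrarily long chain of relationships. RCD (Maier et al., 2013a) makes the search finite with a *hop threshold*, and it limits conditioning sets with a *depth*. Its guarantee assumes that both are large enough.

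Later algorithms have kept the threshold, and we know of no method for checking it. Raising it until the output stops changing proves nothing, since the next dependency may lie much farther away. A generous threshold is also expensive, as the number of candidate dependencies typically grows exponentially with it.

We show that the check can be made with the test behind RCD's relational bivariate orientation (RBO) rule. That test compares an attribute with the same attribute on related items. RBO uses it to orient a known dependency. It also detects unknown dependencies of any length, because a distant cause is shared by nearby items.

We study two idealized tests. The *full oracle* reports the independencies that hold on all skeletons, which is the standard definition. The *tree oracle* reports those that hold on acyclic skeletons, the local picture in a large, sparse, randomly linked database. Let $h^*$ be the length of the longest true dependency.

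- With the full oracle, $h^*$ can be computed for every schema. The tests reach beyond $h^*$ by only a constant that depends on the schema (Theorem 1).
- With the tree oracle, $h^*$ can be bounded if and only if finitely many paths of cardinality ONE end at classes that carry attributes (Theorem 2).
- On a fixed schema without functional cycles, the tree oracle yields the maximally oriented model in time polynomial in the size of the model. This holds however long the dependencies are and however many parents an attribute has (Theorem 3).
- With the full oracle, learning can require time $2^{\Omega(h^*)}$, even for a single dependency of known length (Theorem 4).

## 2 EXAMPLE

Take the actors and movies of Maier et al. (2013a). Suppose that a movie's success depends on the popularity of actors who are ten collaborations away from its cast. RCD with a threshold of four hops never considers this dependency.

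Now compare two movies with a common actor. They can share a remote cause, reached through that actor. Their successes therefore remain dependent after conditioning on every popularity within four hops. Conversely, a set that makes the two successes independent must contain every cause reached through the cast. One short test thus excludes infinitely many dependencies.

The argument fails if a remote cause is not shared. Suppose that days and nights alternate, linked by two one-to-one relationships. An acyclic skeleton is then a time series, and a cause at a very long lag leaves no trace nearby. Section 4 shows that cycles of this kind in the schema are the only obstacle, and that the full oracle overcomes even these.

## 3 BACKGROUND

We follow Maier et al. (2013b) and Lee and Honavar (2015), in graph notation. We argue directly on ground graphs and use no results about abstract ground graphs.

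### 3.1 RELATIONAL DATA AND MODELS

A *schema* has $n$ entity and relationship classes and $k\ge2$ attributes. Attribute $X$ belongs to class $I_X$. The *schema graph*, which we take to be connected, joins each relationship class to the distinct entity classes that participate in it.

A *step* is an ordered pair $(I,J)$ of adjacent classes. It is *functional* if $I$ is a relationship class, or if $I$ participates in $J$ with cardinality ONE. A *functional cycle* is a simple cycle of the schema graph that can be traversed by functional steps.

Call $[J,I,J]$ a *U-turn*. A *relational path* is a walk in the schema graph that makes this U-turn only when $(I,J)$ is not functional. We write $|P|$ for the number of hops of $P$, $\tilde P$ for its reverse, and $PS$ for concatenation. A path has cardinality ONE if all its steps are functional.

A *skeleton* is a finite graph of items, labeled by classes, whose edges follow the schema graph. An item has at most one neighbor along each functional step, and a relationship item has all its participants. When we construct a skeleton, missing participants are added as new leaves. A *route* is a simple path in a skeleton. Its sequence of classes, or *type*, is a relational path.

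The *terminal set* $P|_b$ has two definitions in the literature. Under *path semantics* it consists of the ends of the routes of type $P$ from $b$. Under *bridge burning semantics* it is the last level of the following search. Level 0 is $\{b\}$. Level $\ell$ consists of the neighbors of level $\ell-1$ that have the class prescribed by $P$ and lie in no earlier level. Our results hold for both semantics. Both satisfy the following, by induction on levels in the second case.

- **(T1)** If $x\in P|_b$, there is a route of type $P$ from $b$ to $x$.
- **(T2)** Let $b=x_0,\dots,x_L$ be a route of type $P$. Suppose no $x_\ell$ is the end of a route from $b$ whose type is a prefix of $P$ with fewer than $\ell$ hops. Then $x_L\in P|_b$. In particular, this holds for shortest routes.

In a tree, each item therefore lies in exactly one terminal set from $b$.

Let $P\bowtie S$ be the set of relational paths $P_1S_1$ such that $P=P_1T$ and $S=\tilde TS_1$. This is the *extend* operation of Maier et al. (2013b). In a tree with $m\in P|_b$ and $x\in S|_m$, the route from $b$ to $x$ has a type in $P\bowtie S$. Every member arises this way, from a tree with three arms $P_1$, $T$ and $S_1$.

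A *relational variable* $P.X$ pairs a path ending at $I_X$ with $X$. Its *perspective* is the first class of $P$. We abbreviate $[I_Y].Y$ to $Y$.

A *model* $\mathcal M$ assigns to each attribute $Y$ a finite set $pa(Y)$ of variables with perspective $I_Y$. The induced directed graph on attributes must be acyclic. On a skeleton, the *ground graph* has an edge $x.X\to y.Y$ whenever $Q.X\in pa(Y)$ and $x\in Q|_y$.

Let $h^*$ be the largest $|Q|$ in the model, or 0 if the model is empty. The *size* of a set of variables is $\sum(|Q|+1)$, and $\|\mathcal M\|$ is the total size of the parent sets. A set of attributes is *ancestral* if it contains all ancestors of its members.

### 3.2 INDEPENDENCE ORACLES

A *query* $\mathbf V\perp\!\!\!\perp\mathbf V'\mid\mathbf Z$ involves finite sets of variables with one perspective. It *holds on a skeleton* if, for every base item $b$, the nodes $\mathbf Z|_b$ $d$-separate $\mathbf V|_b\setminus\mathbf Z|_b$ from $\mathbf V'|_b\setminus\mathbf Z|_b$. Sets that share a node are not separated.

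The *full oracle* passes a query if and only if it holds on all skeletons. The *tree oracle* passes it if and only if it holds on all trees. An oracle is *valid* if it passes every query that the full oracle passes and fails every query that the tree oracle fails.

The tree oracle also describes skeletons that are only locally acyclic. If it passes a query whose paths have at most $r$ hops, the separation holds at every base item whose ball of radius $r+kh^*$ is a tree. That ball contains all the relevant ancestors.

Two facts hold for every valid oracle.

- **(F1)** Suppose that $pa(Y)\subseteq\mathbf Z$, and that no variable in $\mathbf Z\cup\{V\}$ is $Y$ itself or has an attribute that is a proper descendant of $Y$. Then $Y\perp\!\!\!\perp V\mid\mathbf Z$ passes.
- **(F2)** Suppose that $R.X\in pa(Y)$ or $\tilde R.Y\in pa(X)$, and that $\mathbf Z$ contains neither $Y$ nor $R.X$. Then $Y\perp\!\!\!\perp R.X\mid\mathbf Z$ fails.

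Fact (F1) is the local Markov property of ground graphs. Fact (F2) is witnessed by a single route of type $R$.

Algorithms are deterministic, and their running time includes writing down their queries. We assume causal sufficiency except in Proposition 1.

## 4 CERTIFYING THE HOP THRESHOLD

### 4.1 SIBLING TESTS

**Definition 1 (Sibling Test)** A *fork* is a relational path whose last step has a non-functional reverse. For a fork $P$ from $I_Y$ and a set $\mathbf Z$ in which attribute $Y$ does not occur, $\mathrm{Sib}(Y,P,\mathbf Z)$ is the query
$$Y\perp\!\!\!\perp P\tilde P.Y\mid\mathbf Z.$$

A path is *private* if none of its prefixes is a fork, that is, if its reverse has cardinality ONE. Otherwise it is *shared*. We use the same words for variables. A fork is *minimal* if no proper prefix is a fork.

Private paths and paths of cardinality ONE contain no U-turn. If a path has no U-turn in its first $n$ hops, its first repeated class gives a prefix $\alpha\gamma$. Here $\gamma$ is a simple cycle, $\alpha$ meets $\gamma$ only at its last class, and $|\alpha\gamma|\le n$. If $\alpha\gamma$ is private, so is every $\alpha\gamma^j$.

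**Lemma 1** *Suppose a valid oracle passes $\mathrm{Sib}(Y,P,\mathbf Z)$.*

*(a) $\mathbf Z$ contains every $Q.X\in pa(Y)$ such that $P$ is a prefix of $Q$.*

*(b) No tree has a directed ground path from $x.W$ to $b.Y$ such that the route from $b$ to $x$ begins with type $P$ and no attribute on the ground path occurs in $\mathbf Z$.*

**Proof.** Let $\pi$ be a directed path from $x.W$ to $b.Y$ on a tree in which the route from $b$ to $x$ begins with type $P$. Let $m$ be the item $|P|$ hops along this route. Attach to $m$ a second copy of the branch at $m$ that contains $b$. The cardinalities allow this because $P$ is a fork. The copy $b'$ of $b$ lies in $P\tilde P|_b$.

Exchanging the two branches is an automorphism that fixes $x$. It maps $\pi$ to a directed path $\pi'$ from $x.W$ to $b'.Y$. The union of $\pi$ and $\pi'$ contains a collider-free path between $b.Y$ and $b'.Y$, which must meet $\mathbf Z|_b$. This proves (b).

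For (a), start from a route of type $Q$ and let $\pi$ be the edge $x.X\to b.Y$. Then $x.X\in\mathbf Z|_b$, which in a tree means $Q.X\in\mathbf Z$. ∎

### 4.2 THE CERTIFICATE

**Definition 2 (Certified Threshold)** Put $c=n^2+2n$. Given $h\ge0$ and a total order $\prec$ of the attributes, let $\mathbf Z_Y$ consist of all variables $Q.X$ with perspective $I_Y$, $|Q|\le h$ and $X\prec Y$. The threshold $h$ is *certified* if, for some order, the following queries pass for every $Y$:

- **(C1)** $\mathrm{Sib}(Y,P,\mathbf Z_Y)$, for every fork $P$ from $I_Y$ with $|P|\le n$;
- **(C2)** $Y\perp\!\!\!\perp R.X\mid\mathbf Z_Y$, for every $X\prec Y$ and every $R$ from $I_Y$ to $I_X$ with $h<|R|\le h+c$.

Whether $h$ is certified is decided by finitely many queries.

### 4.3 PROOF OF SOUNDNESS AND COMPLETENESS

Condition (C1) covers dependencies that fork early. Any other long dependency winds around a cycle of the schema. By winding the other way, we build a skeleton in which its cause is also close to its effect.

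**Lemma 2** *Let $|Q|>h+c$, and let the first $n$ hops of $Q$ form a private path. Then some skeleton has items $b$ and $x$ such that $x\in Q|_b$ and the distance from $b$ to $x$ lies in $(h,h+c]$.*

**Proof.** *Rerouting.* Let $P$ have no U-turn in its first $n$ hops, and take its prefix $\alpha\gamma$ as above. Write $P=\alpha\rho\delta$, where $\rho$ is the longest stretch that keeps running forward around $\gamma$. Say that $\rho$ runs from class $v$ to class $u$. Let $\rho^-$ run from $v$ to $u$ around $\gamma$ in the opposite direction, making at least two full laps.

Then $\alpha\rho^-\delta$ is a relational path. There is no U-turn at $v$, because $\alpha$ uses no edge of $\gamma$. There is none at $u$, because $\rho^-$ arrives from the successor of $u$ on $\gamma$, and $\delta$ does not go there by maximality of $\rho$. Moreover, $\rho$ and $\rho^-$ leave $v$ toward different classes and enter $u$ from different classes.

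*A detour.* Reroute $Q=\alpha\rho\delta$ to obtain $Q'=\alpha\rho^-\delta$. We claim that there is a relational path $\alpha\tilde\gamma\mu\beta$ such that $|\mu|\ge1$, $\beta$ is a suffix of $Q$ with $|\beta|\le n$, and the following holds:

($*$) The last step of $\mu$ and the step of $Q$ preceding $\beta$ either start at different classes, or are the same step and have a non-functional reverse.

There are three cases.

(1) $|\delta|\le n$. Use $Q'$, with $\beta=\delta$.

(2) $|\delta|>n$, and one of the last $n$ steps of $Q$ has a non-functional reverse. Use $Q'$, with $\beta$ the part following that step.

(3) $|\delta|>n$, and the first $n$ steps of $\tilde Q$ are functional. These steps contain no U-turn, so we may reroute $\widetilde{Q'}=\alpha'\rho'\delta'$ around its first cycle $\gamma'$. The stretch $\rho'$ begins with a hop of $\tilde\delta$.

The first edge of $\delta$ is not on $\gamma$. Going forward is excluded by maximality, and going backward would be a forbidden U-turn, since $\gamma$ is private. Hence, if $\rho'$ extends past $\tilde\delta$, the cycles $\gamma'$ and $\gamma$ have different edge sets. One simple cycle cannot contain another, so $\rho'$ covers less than one lap of $\rho^-$.

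The second rerouting thus leaves $\alpha\tilde\gamma$ intact. Reverse its result and take $\beta=\widetilde{\alpha'}$. The first alternative of ($*$) holds. This proves the claim.

*Its length.* If a step occurs twice in $\mu$, delete everything from its first occurrence up to just before the second. This creates no new kind of turn and preserves the first and last steps of $\mu$. We may therefore assume $|\mu|\le n^2$, so that $|\alpha\tilde\gamma\mu\beta|\le c$. Let $R=\alpha\tilde\gamma^j\mu\beta$, with $j\ge1$ least such that $|R|>h$. Then $|R|\le h+c$.

*The skeleton.* Take a route of type $Q$ from $b$ to $x$. Let $p$ be the item where $\alpha$ ends and $q$ the item where $\beta$ begins. Join $p$ to $q$ by a new route of type $\tilde\gamma^j\mu$.

The cardinalities need checking only at $p$ and $q$. A pair of neighbors there either forms a turn of $Q$, forms a turn of $R$, or lies on the two parallel branches. In the last case the classes differ at $p$, and ($*$) applies at $q$.

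The only routes from $b$ to $x$ have types $Q$ and $R$, so the distance is $|R|$. A route from $b$ whose type is a prefix of $Q$ cannot enter the new branch at $p$. It therefore reaches each item of the original route only at that item's own position. By (T2), $x\in Q|_b$. ∎

**Theorem 1** *For every schema and model, $h$ is certified under the full oracle if and only if $h\ge h^*$. Trying $h=0,1,2,\dots$ therefore computes $h^*$ with finitely many queries, whose paths have at most $h^*+n^2+2n$ hops.*

**Proof.** If $h\ge h^*$, take a causal order. All the queries pass by (F1).

Conversely, suppose that $h$ is certified with order $\prec$, and that $Q.X\in pa(Y)$ has $|Q|>h$. Then $Q.X\notin\mathbf Z_Y$. By (C1) and Lemma 1(a), no prefix of $Q$ with at most $n$ hops is a fork.

There is a skeleton with an edge $x.X\to b.Y$ in which a shortest route from $b$ to $x$ has a type $R$ with $h<|R|\le h+c$. If $|Q|\le h+c$, use a single route of type $Q$. Otherwise use Lemma 2. By (T2), $x\in R|_b$ and $b\in\tilde R|_x$.

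Suppose $X\prec Y$. The set $\mathbf Z_Y|_b$ omits $b.Y$ by definition, and it omits $x.X$ by (T1). So $Y\perp\!\!\!\perp R.X\mid\mathbf Z_Y$ fails. If $Y\prec X$, then $X\perp\!\!\!\perp\tilde R.Y\mid\mathbf Z_X$ fails in the same way at base $x$. Either case contradicts (C2). ∎

Any algorithm that is correct given the full oracle and a sufficient threshold can now be run without being given one. This applies, for example, to RpCD, which is sound and complete under path semantics (Lee and Honavar, 2016b).

### 4.4 TREE SKELETONS

Only Lemma 2 used a skeleton with a cycle. The next result says exactly when such skeletons are needed.

**Theorem 2** *For a schema, the following are equivalent.*

*(i) Finitely many private paths start at classes that carry attributes.*

*(ii) Some algorithm computes $h^*$ for every model and every valid oracle.*

*(iii) Some algorithm computes an upper bound on $h^*$ for every model from the tree oracle.*

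**Proof.** Under (i), no private path from a class $I_Y$ has $n$ hops, since it would yield infinitely many paths $\alpha\gamma^j$. The proof of Theorem 1 then never invokes Lemma 2, and all its witnesses are trees. This gives (ii), which implies (iii).

Suppose (i) fails, so that all $\alpha\gamma^j$ are private paths from some $I_Y$. Choose an attribute $X\ne Y$. Define $Q_j$ by following $\alpha\gamma^j$, continuing along $\gamma$ to a class nearest $I_X$, and taking a shortest path from there to $I_X$. This walk has no U-turn.

Run an algorithm for (iii) on the empty model. It asks queries with paths of at most $r$ hops, for some $r$, and outputs some $h$. Choose $j$ with $|\alpha\gamma^j|>\max(h,2r)$, and let $\mathcal M'$ have the single dependency $Q_j.X\to Y$. We show that $\mathcal M'$ gives the same answers, so the algorithm errs on it.

In a tree, all queried nodes lie in the ball of radius $r$ around the base. It suffices to exclude an active path between two distinct nodes of this ball. An interior $Y$-node of such a path is a childless collider, so it is conditioned on. All $Y$-nodes of the path thus lie in the ball. Edges span more than $2r$ hops, so its $X$-nodes lie outside the ball and are interior.

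The path therefore contains $y.Y\leftarrow x.X\to y'.Y$ with $y\ne y'$ in the ball. The routes from $x$ to $y$ and $y'$ both have type $\tilde Q_j$, so they part at a non-functional step. Their last $|\alpha\gamma^j|$ steps are functional. Hence $y$ and $y'$ are more than $2r$ hops apart, a contradiction. ∎

On trees, an upper bound needs neither conditioning nor causal sufficiency.

**Proposition 1** *Assume the tree oracle and a schema without functional cycles. Some of the $k$ attributes may be hidden. For an observed $Y$, let $\ell\ge0$ be least such that $\mathrm{Sib}(Y,P,\emptyset)$ passes for all forks with $\ell<|P|\le\ell+n$. Then $\ell\le(k-1)h^*$, and every parent of $Y$, hidden or not, has fewer than $\ell+n$ hops.*

**Proof.** Ancestors of a node lie within $(k-1)h^*$ hops of it. If $|P|$ is larger than this, nodes $2|P|$ hops apart have no common ancestor, and the test passes.

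No private path has $n$ hops. A path with at least $\ell+n$ hops therefore has a fork prefix of length in $(\ell,\ell+n]$. By Lemma 1(a), it is not the path of a parent. ∎

## 5 THE TFD ALGORITHM

The certificate enumerates all paths and all orders. We now give an efficient algorithm, *threshold-free discovery* (TFD), for schemas without functional cycles.

Let $f$ be the number of private paths in the schema, counting those with no hops, so that $f\ge n$. Let $w$ be the largest number of private variables from one perspective $I_Y$. Both depend only on the schema.

In general $f$ can be exponential in $n$. However, $f\le n^2$ if the schema graph is a tree or all cardinalities are MANY. In the latter case, $w$ counts the attributes of one class together with those of the relationships in which it participates.

Call two models *tree-equivalent* if the tree oracle gives the same answers for both. The *maximally oriented model* lists the dependencies of $\mathcal M$ without directions, and orients those that have the same direction in every tree-equivalent model.

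### 5.1 TRACING A DEPENDENCY

TFD grows the path of a dependency one fork at a time. A failed sibling test at $P$ should indicate that some parent's path begins with $P$. The test can also fail because the parents of $Y$ are themselves autocorrelated. We remove that possibility with a small conditioning set.

Let $\mathbf B$ be a set of attributes, $Y\notin\mathbf B$, and $\mathbf D$ a set of variables with attributes in $\mathbf B$. Call $(\mathbf B,Y,\mathbf D)$ *good* if $\mathbf B$ is ancestral, $\mathbf B$ contains the attributes in $pa(Y)$, and $pa(X)\subseteq\mathbf D$ for all $X\in\mathbf B$.

For a fork $P$ from $I_Y$, the *barrier* $\mathbf Z_P$ consists of all $R.X$ such that $Q.X\in\mathbf D$, $S$ is a suffix of $Q$ starting at the last class of $P$, and $R\in P\bowtie S$. The suffix may be all of $Q$ or have no hops.

**Lemma 3** *Let $(\mathbf B,Y,\mathbf D)$ be good. If the tree oracle fails $\mathrm{Sib}(Y,P,\mathbf Z_P)$, then $P$ is a prefix of the path of a parent of $Y$.*

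**Proof.** Some tree has an active path from $b.Y$ to $b'.Y$ with $b'\in P\tilde P|_b$. Every node on an active path is an ancestor of an endpoint or of a conditioning node, where a node counts as its own ancestor. So all interior nodes have attributes in $\mathbf B$, and neither endpoint is the tail of an edge on the path.

Let $m$ be the midpoint of the route from $b$ to $b'$. The routes underlying the edges of the active path form a walk from $b$ to $b'$, so one of them contains $m$. Let the corresponding edge be $x.X\to y.W$. Its tail is an interior non-collider, so $x.X\notin\mathbf Z_P|_b$.

Suppose $W\in\mathbf B$. The edge then comes from some $Q.X\in\mathbf D$, and the route from $m$ to $x$ has as its type a suffix of $Q$. Since $m\in P|_b$, this puts $x.X$ in $\mathbf Z_P|_b$, a contradiction.

Hence $y.W$ is $b.Y$ or $b'.Y$. The route from $y$ to $x$ passes through $m$, so it begins with type $P$. ∎

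**ALGORITHM 1:** Trace($P$), for given $\mathbf B$, $Y$, $\mathbf D$

```
1  C ← ∅
2  for each private path S such that PS is a relational path do
3      add PS.X to C for every X ∈ B on the last class of S
4      for each fork P' that extends PS by one hop do
5          if Sib(Y, P', Z_P') passes then C ← C ∪ Z_P'
6          else C ← C ∪ Trace(P')
7  return C
```

To *prune* a set $\mathbf C$, keep those $V\in\mathbf C$ for which $Y\perp\!\!\!\perp V\mid\mathbf C\setminus\{V\}$ fails. Suppose the triple is good and $\mathbf C\supseteq pa(Y)$ has its attributes in $\mathbf B$. By (F1) and (F2), pruning then returns exactly $pa(Y)$ under any valid oracle.

**Lemma 4** *For a good triple and the tree oracle, pruning $\mathrm{Trace}([I_Y])$ returns $pa(Y)$. The time is polynomial in $f$, $k$, $\|\mathcal M\|$ and the size of $\mathbf D$.*

**Proof.** By Lemma 3, every recursive call is on a prefix of a parent's path. A fork is generated only by the call on its longest proper fork prefix, or by the initial call if it is minimal. So there are at most $\|\mathcal M\|+1$ calls. Each makes at most $fn$ tests, with $|P'|\le h^*+n$. Each suffix in $\mathbf D$ contributes at most $|P'|+1$ variables to a barrier. The time bound follows.

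Let $Q.X\in pa(Y)$, and let $P$ be the longest prefix of $Q$ on which Trace is called. If the rest of $Q$ is private, line 3 adds $Q.X$. Otherwise, the next fork prefix $P'$ is tested, and the test passes by the choice of $P$. Lemma 1(a) gives $Q.X\in\mathbf Z_{P'}$, so line 5 adds it. ∎

### 5.2 PHASE I: SHARED DEPENDENCIES

Tracing requires an ancestral set, but the causal order is unknown. TFD tries several sets, abandons calls that take too long, and verifies the results of the others.

Say that $\mathbf Z$ *screens* $Y$ if $\mathrm{Sib}(Y,P,\mathbf Z)$ passes for each of the at most $fn$ minimal forks from $I_Y$. By (F1), $pa(Y)$ screens $Y$. By Lemma 1(a), every screening set contains all shared parents of $Y$.

TFD stores in $\mathbf U_Y$ the shared variables common to all screening sets found so far. Thus $\mathbf U_Y$ always contains the shared parents of $Y$. We call it *exact* if it contains nothing else.

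The routine Propose$(\mathbf B,Y,s)$ takes a budget $s$ and has two modes.

- *Tracing mode, for the tree oracle.* Let $\mathbf D$ consist of the variables with attributes in $\mathbf B$ that, for some $X\in\mathbf B$, lie in $\mathbf U_X$ or are private from $I_X$. Trace and prune, aborting after $p(f,k,s)$ steps. A family of sets of shared variables *fits* the budget if its total size is at most $s$.
- *Enumeration mode, for any valid oracle.* Prune the set of all variables from $I_Y$ with attributes in $\mathbf B$ that are private or have at most $s$ hops. A family *fits* if all its paths have at most $s$ hops.

The budget is *sufficient* if the true shared parent sets fit it. In tracing mode, suppose that the budget is sufficient and the $\mathbf U_X$ are exact on $\mathbf B$. Then $\|\mathcal M\|$ and the size of $\mathbf D$ are at most $s+k^2f^2$. We choose the polynomial $p$ from Lemma 4 so that good calls of this kind are not aborted.

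Let $\mathrm{Below}(I)$ be the set of attributes $X$ for which a private path leads from $I$ to $I_X$. It has at most $w$ members when $I$ carries attributes. If $Y\in\mathrm{Below}(I)$, then $\mathrm{Below}(I_Y)\subseteq\mathrm{Below}(I)$: concatenate the two private paths and erase loops.

**ALGORITHM 2:** TFD(*schema*, *oracle*)

```
   // Phase I
1  for s ← 0, 1, 2, ... do
2      A ← ∅; make every U_Y undefined
3      repeat k times: for each class I that carries attributes do
4          G ← Below(I) \ A;  K ← ∅
5          for each L ⊆ G in order of size, if currently L ⊆ K, do
6              for each Y ∈ G \ L do
7                  Z ← Propose(A ∪ L, Y, s)
8                  if Z was returned and screens Y then
9                      K ← K ∪ {Y}; update U_Y with Z
10         A ← A ∪ K
11     if A contains all attributes and the sets U_Y fit s then break
   // Phase II
12 find all adjacencies and classify the unshielded triples
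13 return the maximally oriented model
```

**Lemma 5** *Phase I stops at the first sufficient budget, and every $\mathbf U_Y$ is then exact.*

**Proof.** Each $\mathbf U_Y$ contains the true shared parents, so line 11 can succeed only for a sufficient budget. Fix such a budget. We show that lines 4–10 preserve the following invariant: $\mathbf A$ is ancestral, and $\mathbf U_X$ is exact for all $X\in\mathbf A$.

Let $\mathbf K$ have its value at line 10. Let $\mathbf H$ consist of $\mathbf K$ and its ancestors outside $\mathbf A$.

*Claim 1:* $\mathbf H\subseteq\mathbf G$.

*Proof.* Take $W\in\mathbf H\setminus\mathbf K$ and a shortest chain of dependencies from $W$ to a member $Y$ of $\mathbf K$. The attributes before $Y$ lie outside $\mathbf K$ by minimality. They lie outside $\mathbf A$ because $\mathbf A$ is ancestral. The set $\mathbf Z$ that screened $Y$ has its attributes in $(\mathbf A\cup\mathbf K)\setminus\{Y\}$, so none of them is on the chain.

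Realize the chain in a tree as follows. Start from an item $b$ of class $I_Y$, and follow the dependency paths from effect to cause. At a functional step use the existing neighbor if there is one, and otherwise add a new item. By the rule on U-turns, no dependency path backtracks, so each traces a route. We obtain a directed path from some $x.W$ to $b.Y$.

By Lemma 1(b), the route from $b$ to $x$ begins with no minimal fork, so its type is private. Thus $W\in\mathrm{Below}(I_Y)\subseteq\mathrm{Below}(I)$. □

*Claim 2:* $\mathbf H=\mathbf K$, and $\mathbf U_Y$ is exact for all $Y\in\mathbf K$.

*Proof.* List $\mathbf H$ in causal order as $Y_1,\dots,Y_r$, and put $\mathbf L_j=\{Y_1,\dots,Y_{j-1}\}$. By Claim 1, line 5 reaches these sets in turn. Assume inductively that, when it reaches $\mathbf L_j$, the members of $\mathbf L_j$ are in $\mathbf K$ and their sets $\mathbf U$ are exact.

The set $\mathbf A\cup\mathbf L_j$ is ancestral and contains the attributes in $pa(Y_j)$. So Propose returns $pa(Y_j)$, by Lemma 4 in tracing mode and by the pruning property in enumeration mode. This set screens $Y_j$. Hence $Y_j$ is in $\mathbf K$ and $\mathbf U_{Y_j}$ becomes exact. Later updates keep it exact. □

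The invariant follows. If $\mathbf A$ omits some attribute, it omits one whose parents all have attributes in $\mathbf A$. That attribute is added no later than the next visit to its class, with $\mathbf L=\emptyset$. After $k$ repetitions, line 11 succeeds. ∎

### 5.3 PHASE II: PRIVATE DEPENDENCIES AND ORIENTATION

Every parent set is now $\mathbf U_Y$ together with one of at most $2^w$ sets of private variables. This replaces the depth parameter.

*Separating a pair.* Given $Y$ and a variable $R.X\ne Y$, test $Y\perp\!\!\!\perp R.X\mid\mathbf Z$ for each such candidate parent set $\mathbf Z$ that contains neither variable. Do the same for $X$ and $\tilde R.Y$.

If the pair is a dependency in either direction, all these tests fail by (F2). Suppose it is not. One of the attributes, say $X$, is not a proper descendant of the other, and then $\mathbf Z=pa(Y)$ passes by (F1). Applying this search to all private variables and all members of the sets $\mathbf U_Y$ gives exactly the undirected dependencies.

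*Triples.* Consider a triple $i.X-j.W-l.X'$ in the ground graph of a tree. It is described by an undirected dependency $R_1$ from $X$ to $W$, one $R_2$ from $W$ to $X'$, and the type $R\in R_1\bowtie R_2$ of the route from $i$ to $l$. We require $R.X'\ne X$, so that the ends are distinct. There are polynomially many descriptions, and each is realized by a tree.

The triple is unshielded exactly when the search separates $X$ from $R.X'$. Suppose it finds $\mathbf Z$ from the perspective of $X$; the other case is symmetric. A passed query holds on all trees. So $j.W$ is a collider if and only if $j.W\notin\mathbf Z|_i$, that is, if and only if $R_1.W\notin\mathbf Z$.

Call the undirected dependencies, together with the classified unshielded triples, the *pattern*.

*Orientation.* Every acyclic model with the given undirected dependencies is induced by a total order of the attributes. It has the given pattern exactly when two conditions hold. For each collider triple, $X\prec W$ and $X'\prec W$. For each non-collider triple, $W$ is not last in $\{X,W,X'\}$.

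Each of these constraints says that a designated attribute is not last in a given set. Such a system can be solved by the sink elimination of Dor and Tarsi (1992). Repeatedly remove an attribute that is designated in no constraint whose set is still wholly present, and place it last among those remaining. If all attributes are removed, the resulting order is a solution. If the process is stuck, every order violates a constraint at its last remaining attribute.

For each dependency, TFD adds each direction in turn as a further constraint. It orients the dependency if only one direction is feasible.

**Theorem 3** *On a schema without functional cycles, TFD returns the maximally oriented model.*

*(a) In tracing mode, with the tree oracle, it takes time $2^w\,\mathrm{poly}(f,k,\|\mathcal M\|)$.*

*(b) In enumeration mode, with any valid oracle, it takes time $2^w\,\mathrm{poly}(f,k,N)$, where $N$ is the number of relational paths with at most $h^*$ hops.*

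*The degrees of both polynomials are absolute constants.*

**Proof.** By Lemma 5 and the arguments above, TFD computes the pattern of $\mathcal M$. It can do so from the answers of the tree oracle, so tree-equivalent models have the same pattern.

Conversely, on every tree, models with the same pattern have ground graphs with the same adjacencies and unshielded colliders. Such graphs have the same $d$-separations (Verma and Pearl, 1990). The orders considered in the last step therefore induce exactly the models that are tree-equivalent to $\mathcal M$, and the output is correct.

The first sufficient budget is at most $\|\mathcal M\|$ in (a) and at most $h^*<N$ in (b). Each budget uses at most $k^2n2^w$ calls to Propose. Each call, with its screening tests, takes polynomial time. Phase II performs polynomially many searches of at most $2^{w+1}$ queries each. In (b), we also use $\|\mathcal M\|\le k^2N^2$. ∎

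With the tree oracle, no sound method can orient more dependencies. With the full oracle, skeletons with cycles may justify further orientations, which TFD does not seek.

## 6 LOWER BOUNDS

Theorem 3 has two potentially exponential quantities, $N$ and $2^w$. Neither can be removed in general.

**Theorem 4** *There is a fixed many-to-many schema with $w=1$ that has the following property. For $h=4t+2$, $t\ge1$, every algorithm that finds the undirected dependencies from the full oracle writes queries totaling at least $2^{h/2-1}-1$ hops on some model with one dependency of length $h$. This holds even if $h$ is given.*

**Proof.** Take entity classes $E,E',E''$. Let relationships $J_0$ and $J_1$ join $E$ to $E'$, and let $J$ join $E$ to $E''$. Put $Y$ on $E$ and $X$ on $E''$. For $u\in\{0,1\}^{2t}$, let $\mathcal M_u$ have the single dependency $Q_u.X\to Y$, where
$$Q_u=[E,J_{u_1},E',J_{u_2},E,\dots,J_{u_{2t}},E,J,E''].$$
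A query *mentions* $u$ if $Q_u$ or $\tilde Q_u$ is a contiguous part of one of its paths. Queries totaling $L$ hops mention at most $L$ strings.

*Claim:* A query that mentions neither $u$ nor $u'$ has the same answer for $\mathcal M_u$ and $\mathcal M_{u'}$.

*Proof.* Suppose it fails for $\mathcal M_u$ on skeleton $\sigma$ at base $b$. For each ground edge $x.X\to y.Y$, add a new route of type $Q_{u'}$ from $y$ to $x$. Call the result $\sigma'$.

A route from $y$ whose type is a proper prefix of $Q_{u'}$ avoids class $E''$. It cannot reach $x$, so it can enter the added route only at $y$. By (T2), every old ground edge is an edge for $\mathcal M_{u'}$ on $\sigma'$.

A route from $b$ to an old item that uses a new item must traverse an added route in full. Its type is therefore not a prefix of any queried path. Under path semantics, it follows that each queried terminal set contains the same old items in $\sigma$ and $\sigma'$. Under bridge burning, an old item in any level has only old predecessors in the search, and induction on levels gives the same conclusion.

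The old active path thus remains active, and the query fails for $\mathcal M_{u'}$. The converse is symmetric. □

Answer each query as the strings not yet mentioned would. While the total is below $2^{2t}-1$ hops, at least two such strings remain. Their models agree with all the answers and have different undirected dependencies, so the algorithm cannot stop. ∎

For this schema $N=2^{O(h)}$, so Theorem 3(b) is optimal up to a polynomial. Theorem 3(a) learns the same models from the tree oracle in time polynomial in $h$.

The second bound adapts a propositional argument of Zhang et al. (2024).

**Proposition 2** *If some class has $a\ge2$ attributes, then finding the undirected dependencies requires $2^{a-2}$ queries in the worst case, with either oracle.*

**Proof.** Use only zero-hop dependencies within this class, so that ground graphs consist of disjoint copies of one DAG and isolated nodes. Let $\mathcal M_*$ be a complete DAG. Fix attributes $X$ and $Y$. For each set $\mathbf L$ of the other $a-2$ attributes, order the attributes as $\mathbf L$, $X$, $Y$, and the rest. Let $\mathcal M_{\mathbf L}$ be the complete DAG in this order with $X\to Y$ removed. Its only separation within a copy is that of $X$ from $Y$ by exactly $\mathbf L$.

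If a query passes for $\mathcal M_*$, the tested sets are disjoint and no copy meets both. It then passes for every $\mathcal M_{\mathbf L}$. If it fails, one witnessing copy or common node also witnesses failure for all $\mathcal M_{\mathbf L}$ but at most one. Each answer thus excludes at most one of the $2^{a-2}$ alternatives to $\mathcal M_*$. ∎

In a many-to-many schema with attributes only on entities, $w$ is the largest such $a$. The factor $2^w$ is therefore necessary for every schema of this kind.

## 7 RELATED WORK

Three lines of research bear on these results. The first is relational causal discovery. After RCD, Lee and Honavar (2015) showed that abstract ground graphs are incomplete for relational $d$-separation. They developed RCD-Light (2016a), which avoids building these graphs, and RpCD (2016b), and they studied imperfect tests (2019). Ahsan et al. (2023) treat feedback, and Negro et al. (2025) treat latent confounders. These algorithms start from the candidate dependencies within a given threshold and search over subsets of neighbors. Their cost is at least the number of candidates, and the exponent of the subset search grows with the size of the conditioning sets. Theorem 3(a) removes both costs, and Theorem 3(b) removes the second. RpCD already reduces orientation to constraints on attribute classes, as our last step does.

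The second is the use of dependence between instances of one attribute. The sibling test is the query underlying RBO (Maier et al., 2013a). Arbour et al. (2016) use related asymmetries to infer direction in networks, and Guo et al. (2023) use tests across exchangeable samples to identify a DAG. Copying a branch, as in Lemma 1, resembles the inflation technique of Wolfe et al. (2019). To our knowledge, these ideas have not been used to bound or trace the paths of unknown dependencies.

The third is discovery from propositional and temporal data. Zhang et al. (2024) and Franquesa Monés et al. (2026) study how many independence tests are needed over a known, finite set of variables. Our pruning step is the shrinking step of Margaritis and Thrun (1999). Our search over subsets follows the dynamic programming used in exact structure learning (Silander and Myllymäki, 2006). Gerhardus et al. (2023) bound the time window needed to decide separation in a *known* time series model, whereas we bound the reach of an unknown model.

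## 8 CONCLUSIONS

The hop threshold of relational causal discovery can be inferred from independence tests. Under the standard oracle, this is true for every schema. When tests reflect only trees, the sole obstacle is a functional cycle that leads by functional steps to a class with attributes. Without functional cycles, the sibling test also yields an algorithm that needs neither a threshold nor a depth and is polynomial in the size of the model.

These results concern oracles and make no claim about finite samples. Remote causes may induce only weak dependence between siblings, so a natural next step is to bound the total influence of omitted dependencies by the residual autocorrelation. Two other questions remain open. One is whether $w$ can be reduced to the number of attributes linked by one-to-one paths. The other is whether tracing extends to latent confounders, as the bound of Proposition 1 does.
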